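\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\bl}{{\mathbf l}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\quad}

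\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{As}[Th]{Assumption}

\title{Approximating the Score Function and Its Derivatives\\ at a Polylogarithmic Cost in the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let data in $\R^D$ be a $\beta$-H\"older image of a uniform variable on $[0,1]^d$, observed with Gaussian noise of level $\sigma$. We show that GELU networks with $\widetilde\cO(D\eps^{-d})$ weights and depth $\cO(\log\log(1/\eps))$ approximate the score and its derivatives up to any given order, with squared error $\widetilde\cO(\sigma^{-2k-4}D\eps^{2\beta})$ at order $k$. The noise level enters the size only through logarithms, although no condition on rank, reach or density is imposed. For $\beta>1$ and small noise, a lower bound shows that the size is optimal in $D$, $\sigma$ and the accuracy, up to logarithmic factors. The main tool is an approximation of degenerate Laplace integrals by networks of bounded depth and polylogarithmic size, which we obtain from subanalytic geometry.
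\end{abstract}

\section{Introduction}

A diffusion model \cite{song} relies on a neural network that imitates the score, the gradient of the log-density of noisy data. Implicit score matching \cite{hyv} and the analysis of deterministic samplers involve derivatives of the score as well. The size of the network needed for these tasks drives the statistical guarantees. Its behaviour at small noise matters most, because samplers are run until the noise has almost vanished.

A flexible model of low-dimensional data is $X_0=g^*(U)+\sigma Z$, with $U$ uniform on $[0,1]^d$, a $\beta$-H\"older generator $g^*$, and a standard Gaussian $Z\in\R^D$ \cite{yp-gen}. The image of $g^*$ may cross itself, have cusps, or drop in dimension. For this model, Yakovlev and Puchkin \cite{yp} approximated the score and its derivatives with squared error of order $\eps^{2\beta}$. Up to logarithms, their network has $\eps^{-d}D^{16+P}\sigma^{-48-4P}$ weights, where $P=\binom{d+\lfloor\beta\rfloor}{d}$, and the mesh $\eps$ must be finer than $\sigma^2/D$. These powers of $\sigma$ are inherited by the estimation rates in \cite{ymp}.

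Other results on score approximation fall into two groups. The first makes almost no geometric assumptions and resolves the data at the scale of the noise. Mu et al.\ \cite{mu} treat any support of Minkowski dimension $d$ with at least of order $\sigma^{-d}$ local modules, and suggest that their higher power of $1/\sigma$ may be the price of generality. The bound of Gao and Jiao \cite{gao} for sub-Gaussian laws is of the same kind. The second group can use a mesh much coarser than $\sigma$, but needs regular geometry. It covers densities bounded away from zero on a cube \cite{oko,gao} or on a manifold of positive reach \cite{tang,azan,zhang}; see also \cite{fu}. Neither group controls derivatives of all orders. This leaves the following question.

\begin{quote}
\emph{Is the smoothness of the generator alone enough to approximate the score and its derivatives on a mesh much coarser than the noise, with no power of $1/\sigma$ in the network size?}
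\end{quote}

\step{Contribution}
We answer this question affirmatively. Theorem \ref{thm:main} replaces the factor $D^{16+P}\sigma^{-48-4P}$ of \cite{yp} by $D$ and logarithms, and relaxes the mesh condition to $\sqrt D\eps^\beta\le\sigma$. It also halves the exponent of $\sigma$ in the error and makes the depth independent of $D$, $\sigma$ and the order of differentiation. For fixed $D$ and a fixed error relative to the natural scale $1/\sigma$ of the score, $\widetilde\cO(\sigma^{-d/\beta})$ weights suffice. For $\beta>1$ this is below the $\sigma^{-d}$ of covering arguments, and Theorem \ref{thm:lower} shows that the exponent is optimal.

The new ingredient concerns the integrals $\int_{[0,1]^d}e^{p(v)}\dd v$, where $p$ is a polynomial with very large coefficients and arbitrary critical points. We prove that their logarithms are approximated, with derivatives, by networks of bounded depth and polylogarithmic size. The proof uses classical theorems on subanalytic functions. Tame geometry has been applied to network approximation before, for instance to classification problems in \cite{kinn}.

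\step{Paper structure}
Section \ref{sec:prelim} fixes definitions, and Section \ref{sec:main} states and discusses the theorems. Section \ref{sec:proof} derives the upper bound from three lemmas. These lemmas and the lower bound are proved in Appendix \ref{app:proofs}. Appendix \ref{app:gelu} develops the rules for building GELU networks, and Appendix \ref{app:tame} lists the quoted results.

\step{Notation}
Multi-indices are bold, and $|\bk|$, $\bk!$, $v^\bk$, $\partial^\bk$ have their usual meaning. We put $\log x=\ln(x\vee e)$, where $\vee$ is the maximum and $\wedge$ the minimum. Positive constants $c,C$, and those hidden in $\lesssim$ and $\cO$, depend only on the parameters $d,\beta,H$ of Assumption \ref{as} and may change from line to line. In lemmas about a fixed function they may depend on that function. The symbol $\widetilde\cO$ also hides powers of logarithms. The standard Gaussian densities on $\R$ and $\R^D$ are $\phi$ and $\phi_D$, and $\Phi$ is the distribution function of $\phi$.

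\section{Preliminaries and notations}\label{sec:prelim}

\step{Norms}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. For a vector-valued $F$, let $\|F\|_{L^\infty(K)}=\sup_K\|F\|$ and $\|F\|^2_{L^2(\sfp)}=\int\|F\|^2\sfp$. If $F$ is smooth near a set $K$, let
\[
\|F\|_{\nu,K}=\max_{|\bk|\le\nu}\ \sup_{x\in K}\|\partial^\bk F(x)\|_\infty .
\]
In any dimension $n$, we denote the cube $[-e^\lambda,e^\lambda]^n$ by $Q_\lambda$.

\step{Smoothness spaces}
Throughout, $r=\lfloor\beta\rfloor$ is the largest integer strictly below $\beta>0$. A map belongs to $\mathcal H^\beta([0,1]^d,\R^D,H)$ if the derivatives of its coordinates up to order $r$ are bounded by $H$, and those of order $r$ are $(\beta-r)$-H\"older with constant $H$ with respect to $\|\cdot\|_\infty$.

\step{Neural networks}
Let $\gelu(t)=t\Phi(t)$, applied to vectors coordinatewise. A network of depth $L$ is a map $T_L\circ\gelu\circ T_{L-1}\circ\dots\circ\gelu\circ T_1$ with affine $T_j:\R^{W_{j-1}}\to\R^{W_j}$. Its weights are the coefficients of the $T_j$, biases included. As in \cite{yp}, the class $\NN(L,W,S,B)$ consists of such networks with at most $S$ non-zero weights, all bounded by $B\ge1$. The \emph{size} of a network is its number of non-zero weights plus $W_0+\dots+W_L$.

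\section{Main results}\label{sec:main}

We work in the model of \cite{yp}, with the noise no larger than the bound on the signal.

\begin{As}\label{as}
We have $X_0=g^*(U)+\sigma Z$, where $\sigma\in(0,1]$, the variables $U\sim\mathrm{Un}([0,1]^d)$ and $Z\sim\mathcal N(0,I_D)$ are independent, $g^*\in\mathcal H^\beta([0,1]^d,\R^D,H)$, and $\|g^*\|_{L^\infty([0,1]^d)}\le1$.
\end{As}

Let $\sfp^*$ be the density of $X_0$. Its score is $s^*(y)=(f^*(y)-y)/\sigma^2$, where
\begin{equation}\label{eq:f}
f^*(y)=\E[g^*(U)\mid X_0=y]
=\frac{\int g^*(u)\exp\{(y^\top g^*(u)-\|g^*(u)\|^2/2)/\sigma^2\}\dd u}{\int\exp\{(y^\top g^*(u)-\|g^*(u)\|^2/2)/\sigma^2\}\dd u}.
\end{equation}
To a network $\bar f$ we associate the score approximation $\bar s(y)=(\bar f(y)-y)/\sigma^2$.

\begin{Th}[upper bound]\label{thm:main}
There is $\kappa=\kappa(d,\beta)$ for which the following holds under Assumption \ref{as}. Let $m\in\N$, $R\ge1$, and let $\eps\in(0,1)$ satisfy $\sqrt D\eps^\beta\le\sigma$. Put
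\[
\Lambda=m+\log\frac{DR}{\sigma\eps},\qquad
\gamma=1\wedge\bigg(\frac{\sqrt D\eps^\beta}{\sigma}+\Big(\frac{\sqrt D\eps}{\sigma}\Big)^{r+1}\bigg).
\]
Then there is $\bar f\in\NN(L,W,S,B)$ with
\[
L\lesssim\log\log(1/\eps),\qquad \|W\|_\infty\vee S\lesssim\eps^{-d}(D+\Lambda^\kappa),\qquad \log B\lesssim\Lambda^\kappa,
\]
such that, for every multi-index $\bk$ with $k=|\bk|\le m$,
\begin{align*}
(i)&\quad \|\partial^\bk[\bar s-s^*]\|^2_{L^2(\sfp^*)}\lesssim e^{\cO(k\log k)}\,\sigma^{-2k-4}\,\gamma^2D\eps^{2\beta}\log(D/\sigma),\\
(ii)&\quad \|\partial^\bk\bar f\|_{L^\infty(\R^D)}\lesssim e^{\cO(k)}\,k!\,\sigma^{-2k},\\
(iii)&\quad \sup_{\|y\|\le R}\|\partial^\bk[\bar s-s^*](y)\|\lesssim e^{\cO(k)}\,k!\,\sigma^{-2k-4}R\sqrt D\eps^\beta .
\end{align*}
\end{Th}

The table compares this with \cite[Theorem 3.2]{yp}. In the rows marked $\dagger$, powers of $m$ and of logarithms and the factor $e^{\cO(k\log k)}$ are omitted. The bounds of \cite{yp} are for one coordinate of the score, whereas ours are for the whole vector.

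\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \cite[Theorem 3.2]{yp} & Theorem \ref{thm:main}\\\hline
mesh condition$^\dagger$ & $D\eps^{\beta\wedge1}\lesssim\sigma^2$ & $D\eps^{2\beta}\le\sigma^2$\\
squared error$^\dagger$ & $\sigma^{-4k-8}D^2\eps^{2\beta}$ & $\sigma^{-2k-4}\gamma^2D\eps^{2\beta}$\\
number of weights$^\dagger$ & $\eps^{-d}D^{16+P}\sigma^{-48-4P}$ & $\eps^{-d}D$\\
$\log B^{\,\dagger}$ & $D^8$ & $1$\\
depth & $\log(mD\sigma^{-2}\log(1/\eps))$ & $\log\log(1/\eps)$\\
$\sigma^{2k}\sup|\partial^\bk\bar f|$ & $e^{\cO(k^2\log(mD\log(1/\eps)\log\sigma^{-2}))}$ & $e^{\cO(k)}k!$
\end{tabular}
\end{center}

The power of $\eps$ improves too. Under the mesh condition of \cite{yp} we have $\gamma^2\lesssim\eps^\beta$. For fixed $D$ and $\sigma$, the squared error in $(i)$ is $\cO(\eps^{4\beta})$ instead of $\widetilde\cO(\eps^{2\beta})$. Claim $(ii)$ has the same form as the bound on $f^*$ itself in \cite[Lemma 4.1]{yp}, which confirms the remark made there that the exponent $k^2$ is due to the proof.

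The next theorem shows that the size cannot be reduced when the mesh is coarser than the noise.

\begin{Th}[lower bound]\label{thm:lower}
Let $\beta>1$ and $D\ge2d$. There is $c>0$ with the following property. Let $\eps\in(0,1)$ and $\sqrt D\eps^\beta\le\sigma\le c\eps$. Suppose that, for every $g^*$ satisfying Assumption \ref{as}, the class $\NN(L,W,S,B)$ contains a network with $\|\bar s-s^*\|^2_{L^2(\sfp^*)}\le c\,\sigma^{-4}D\eps^{2\beta}$. Then
\[
S\,L\,\log(B\|W\|_\infty/\eps)\gtrsim D\eps^{-d}.
\]
\end{Th}

To combine the theorems, fix $m$, let $\beta>1$, $D\ge2d$, and $C\sqrt D\sigma^{\beta-1}\le\delta\le c$. Require that $\sigma^{|\bk|+1}\|\partial^\bk[\bar s-s^*]\|_{L^2(\sfp^*)}\le\delta$ for all $|\bk|\le m$. Among classes with polylogarithmic $L$ and $\log(B\|W\|_\infty)$, the least number of weights that achieves this for every $g^*$ is
\[
D\Big(\frac{\sqrt D}{\sigma\delta}\Big)^{d/\beta},
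\]
up to powers of $\log(D/(\sigma\delta))$. The generators in the lower bound parametrize graphs over a cube. Thus singularities of $g^*$ cost at most logarithmic factors.

Two limitations should be noted. First, $\kappa$ comes from qualitative structure theorems and we do not compute it. We therefore claim no improvement in the degree of the dependence on $m$, or in the powers of the logarithms. For fixed $m$, the gain $\gamma^2\lesssim\eps^\beta$ outweighs any such power in the size bound as $\eps\to0$. Second, we do not claim optimality when $\eps\ll\sigma$. In that range, expansions of order $M$ give a better dependence on the accuracy for $k=0$, at the price of a factor $D^M$ \cite{mu}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

As in \cite{yp-gen,yp}, we replace $g^*$ by a piecewise polynomial, so that each piece sees $y$ through a bounded number of linear forms. Those papers then expand the exponential on each piece, which forces $\eps\lesssim\sigma^2$. We approximate the integral over a whole piece directly. Put $\Delta=\sqrt D\eps^\beta\le\sigma$.

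\step{Step 1: local polynomial projection}
Let $N=\lceil1/\eps\rceil$ and $J=N^d$, and split $[0,1]^d$ into the cubes $\cU_j=u_j+[0,1/N]^d$, $1\le j\le J$. On $\cU_j$, let $g^{\mathrm T}$ be the Taylor polynomial of $g^*$ of degree $r$ at $u_j$. Let $g^\circ$ be the coordinatewise $L^2(\cU_j)$-projection of $g^*$ onto polynomials of degree at most $r$. This projection fixes $g^{\mathrm T}$, and its norm on $L^\infty(\cU_j)$ depends only on $d$ and $r$. Taylor's formula therefore gives
\begin{equation}\label{eq:g}
\|g^*-g^{\mathrm T}\|_{L^\infty}+\|g^*-g^\circ\|_{L^\infty}\lesssim\Delta,\qquad\|g^\circ\|_{L^\infty}\lesssim1 .
\end{equation}
Define $f^\circ$ by \eqref{eq:f} with $g^\circ$ in place of $g^*$.

\begin{Lem}\label{lem:stab}
\textup{(a)} For every $\bk$ with $|\bk|=k$,
\[
\|\partial^\bk[f^\circ-f^*]\|_{L^2(\sfp^*)}\lesssim e^{\cO(k\log k)}\sigma^{-k}\gamma\Delta\sqrt{\log(D/\sigma)} .
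\]
\textup{(b)} Both maps extend holomorphically to a tube $\cT=\{y\in\mathbb C^D:\|\im y\|<c\sigma^2\}$. On it, $\|f^\circ(y)\|\lesssim1$ and $\|f^\circ(y)-f^*(y)\|\lesssim(1+\|y\|)\sigma^{-2}\Delta$.
\end{Lem}

The proof is in Appendix \ref{app:stab}. We use part (b) together with Cauchy's estimate in the following form. If $F$ is holomorphic and $\|F\|\le1$ on the complex Euclidean ball of radius $\rho$ about $y$, then the polydisc with radii $\rho k_i/k$ gives
\begin{equation}\label{eq:cauchy}
\|\partial^\bk F(y)\|\le(k/\rho)^k\le k!\,(e/\rho)^k .
\end{equation}

\step{Step 2: reduction to a log-partition function}
Let $n=\binom{d+2r}{d}$. For $a\in\R^n$ put
\[
p_a(v)=\sum_{|\bl|\le2r}a_\bl v^\bl,\qquad \cA(a)=\ln\int_{[0,1]^d}e^{p_a(v)}\dd v .
\]
The function $\cA$ depends only on $d$ and $r$. Write $q_j(v)=g^\circ(u_j+v/N)=\sum_{|\bl|\le r}c_{j,\bl}v^\bl$ for $v\in[0,1]^d$. By \eqref{eq:g} and equivalence of norms on scalar polynomials, applied to each one-dimensional projection of $q_j$, we have $\|c_{j,\bl}\|\lesssim1$. Let $a_j(y)\in\R^n$ be the coefficient vector of $(y^\top q_j-\|q_j\|^2/2)/\sigma^2$. It is affine in $y$, with coefficients $\cO(\sigma^{-2})$. With the softmax weights $\mathsf w_j(x)=e^{x_j}/\sum_{i\le J}e^{x_i}$, we obtain the exact identity
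\begin{equation}\label{eq:repr}
f^\circ(y)=\sum_{j=1}^J\mathsf w_j\big(\cA(a_1(y)),\dots,\cA(a_J(y))\big)\sum_{|\bl|\le r}c_{j,\bl}\,\frac{\partial\cA}{\partial a_\bl}(a_j(y)).
\end{equation}

\step{Step 3: networks for the two building blocks}
Let $\lambda\ge2$ be an integer. The maps and sets below may depend on $\lambda$ and on other parameters, but the constants must not. We write $\poly(\lambda)$ for a quantity bounded by $\lambda^C$.

\begin{Def}\label{def:cost}
Let $1\le\ell\le\poly(\lambda)$, $1\le J\le e^{\poly(\lambda)}$ and $K\subseteq Q_{\poly(\lambda)}$. A map $F$, smooth near $K$, has \emph{cost $(\ell,J)$ on $K$ at level $\lambda$} if, for every integer $\nu\ge\lambda$, some network $\varphi$ of depth at most $C\ell$, size at most $J\,\poly(\nu)$, and with weights bounded by $e^{\poly(\nu)}$ satisfies
\[
\|\varphi-F\|_{\nu,K}\le e^{-\nu}.
\]
A map of cost $(1,1)$ is called \emph{simple}. The level is $\lambda$ unless stated otherwise.
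\end{Def}

A cost at level $\lambda^C$ is also a cost at level $\lambda$, as one sees by replacing $\nu$ with $\nu^C$. Hence statements proved on $Q_\lambda$ for all $\lambda$ also hold on $Q_{\poly(\lambda)}$. We use this without comment.

\begin{Lem}\label{lem:logpart}
The maps $\cA$ and $\nabla\cA$ are simple on $Q_\lambda\subset\R^n$.
\end{Lem}

\begin{Lem}\label{lem:softmax}
If $J\le e^\lambda$, then $(\mathsf w_1,\dots,\mathsf w_J)$ has cost $(\log\log J,J)$ on $Q_\lambda\subset\R^J$.
\end{Lem}

These lemmas are proved in Appendices \ref{app:logpart} and \ref{app:softmax}. The first one removes the powers of $\sigma$, since arguments of order $\sigma^{-2}$ only require $\lambda\gtrsim\log(1/\sigma)$.

\step{Step 4: assembling the network}
By \eqref{eq:repr}, $f^\circ=T_{\rm out}\circ\mathcal M\circ T_{\rm in}$. Here $T_{\rm in}(y)=(a_j(y))_{j\le J}$, the map $T_{\rm out}$ is linear, and
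\[
\mathcal M(a_1,\dots,a_J)=\big(\mathsf w_j(\cA(a_1),\dots,\cA(a_J))\,\nabla\cA(a_j)\big)_{j\le J}.
\]
Take $\lambda=\lceil C_1\Lambda^2\rceil$, with $C_1\ge1$ so large that $e^{\lambda/2}$ exceeds $J$, $2R$, the coefficients of $T_{\rm in}$ and $T_{\rm out}$, and $D\eps^{-2\beta}(Cm/\sigma^2)^m$ for the constants $C$ appearing in Step 5. Following \cite{yp}, we clip the input. We do so by applying
\[
\chi(t)=\gelu(t+e^\lambda)-\gelu(t-e^\lambda)-e^\lambda
\]
to each coordinate. Since $|\chi|\le e^\lambda+2$ on $\R$, the image of $T_{\rm in}\circ\chi$ lies in $Q_{3\lambda}$. Lemmas \ref{lem:logpart}, \ref{lem:softmax}, \ref{lem:rules} and \ref{lem:basic}(a) show that $\mathcal M$ has cost $(\log\log J,J)$ on this cube. Let $\varphi$ be the network for $\mathcal M$ with parameter $\nu$, and set
\[
\bar f=T_{\rm out}\circ\varphi\circ T_{\rm in}\circ\chi .
\]
We have $\|T_{\rm in}\circ\chi\|_{m,\R^D}\le e^{\poly(\lambda)}$ by \eqref{eq:apriori}. The chain rule \eqref{eq:chain} then gives
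\begin{equation}\label{eq:net}
\|\bar f-f^\circ\circ\chi\|_{m,\R^D}\le e^{\poly(\lambda)-\nu}\le e^{-\lambda}
\end{equation}
for a suitable $\nu=\poly(\lambda)$. The clipping has size $\cO(D)$, the two affine maps have size $\cO(JD)$, and $\varphi$ has size $J\,\poly(\lambda)$. All exponents in $\poly$ here depend only on $d$ and $r$. Since $J\le(2/\eps)^d$, the network $\bar f$ has the stated configuration.

\step{Step 5: deriving the error bounds}
By \eqref{eq:tails}, $|\im\chi(z)|\le C|\im z|$ when $|\im z|\le1$. So, for a small $c'$, both the tube $\{\|\im y\|<c'\sigma^2\}$ and its image under $\chi$ lie in $\frac12\cT$. Lemma \ref{lem:stab}(b), \eqref{eq:cauchy} and \eqref{eq:net} now prove $(ii)$. The same bound holds for $f^\circ$.

Let $y\in\R^D$ satisfy $\|y\|_\infty\le e^\lambda/2$, and let $z\in\mathbb C^D$ satisfy $\|z-y\|<c'\sigma^2$. Then \eqref{eq:tails} gives $\|\chi(z)-z\|\lesssim\sqrt D\exp(-e^{2\lambda}/16)$. By Cauchy's estimate, $f^\circ$ is $C\sigma^{-2}$-Lipschitz on the convex set $\frac12\cT$. Hence $\|f^\circ(\chi(z))-f^\circ(z)\|\lesssim e^{-\lambda}$. Using \eqref{eq:cauchy}, \eqref{eq:net} and the choice of $\lambda$, we get
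\begin{equation}\label{eq:inside}
\|\partial^\bk[\bar f-f^\circ](y)\|\lesssim\eps^{2\beta},\qquad\|y\|_\infty\le e^\lambda/2,\quad|\bk|\le m.
\end{equation}
Together with Lemma \ref{lem:stab}(b) and \eqref{eq:cauchy}, this proves $(iii)$.

By Markov's inequality, $\mathbb P(\|X_0\|_\infty>e^\lambda/2)\le4(1+D)e^{-2\lambda}\lesssim e^{-\lambda}$. On this event we bound the derivatives of $\bar f$ and $f^\circ$ by $(Cm/\sigma^2)^m$, and off it we use \eqref{eq:inside}. This yields $\|\partial^\bk[\bar f-f^\circ]\|_{L^2(\sfp^*)}\lesssim\eps^{2\beta}\le\gamma\Delta$. Claim $(i)$ follows from Lemma \ref{lem:stab}(a) and the identity $\bar s-s^*=\sigma^{-2}(\bar f-f^*)$. \qed

\appendix

\section{Proofs of the auxiliary results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:stab}}\label{app:stab}

We rescale to unit noise. For a bounded measurable $\xi:[0,1]^d\to\R^D$, let
\[
\sfp_\xi(x)=\int\phi_D(x-\xi(u))\dd u,\qquad
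\Theta(\xi)(x)=\partial_x^\bk\,\frac{\int\xi(u)\phi_D(x-\xi(u))\dd u}{\sfp_\xi(x)} .
\]
Put $\xi^*=g^*/\sigma$, $\xi^\circ=g^\circ/\sigma$ and $\tau=\Delta/\sigma\le1$, and let $\|\cdot\|_*$ be the norm of $L^2(\sfp_{\xi^*})$. The left-hand side in (a) equals $\sigma^{1-k}\|\Theta(\xi^\circ)-\Theta(\xi^*)\|_*$.

Denote by $\Theta^{(p)}(\xi)[v_1,\dots,v_p]$ the derivative $\partial_{t_1}\cdots\partial_{t_p}\Theta(\xi+\sum_it_iv_i)$ at $t=0$. Steps 1 and 2 show that, if $\|\xi-\xi^*\|_{L^\infty}\lesssim1$ and $1\le p\le r+2$, then
\begin{equation}\label{eq:multi}
\|\Theta^{(p)}(\xi)[v_1,\dots,v_p]\|_*\lesssim\mathsf C_k\prod_{i\le p}\|v_i\|_{L^\infty},\qquad\mathsf C_k=e^{Ck\log k}\sqrt{\log(D/\sigma)} .
\end{equation}

\step{Step 1: locating the signal}
Let $X=\xi(U)+Z$. Since $g^*$ is $(\beta\wedge1)$-H\"older with constant $C\sqrt D$, the image of $\xi^*$ has a $1$-net $\mathcal Z$ with $\log|\mathcal Z|\lesssim\log(D/\sigma)$. Let $\hat\xi(x)$ be a point of $\mathcal Z$ nearest to $x$, and put
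\[
\rho=\|\hat\xi(X)-\xi(U)\|,\qquad\zeta=\max_{z\in\mathcal Z}\frac{|Z^\top(z-\xi(U))|}{\|z-\xi(U)\|},
\]
with $0/0=0$. Some $z'\in\mathcal Z$ is within $C$ of $\xi(U)$. Expanding $\|X-\hat\xi(X)\|^2\le\|X-z'\|^2$ gives $\rho^2\le2\zeta\rho+C^2+2C\zeta$, so $\rho\le2\zeta+C$. Given $U$, the variable $\zeta$ is the largest absolute value of at most $|\mathcal Z|$ standard Gaussians. Therefore
\begin{equation}\label{eq:rho}
(\E\rho^q)^{1/q}\lesssim\sqrt{q\log(D/\sigma)},\qquad q\ge1 .
\end{equation}

\step{Step 2: proving \eqref{eq:multi}}
By multilinearity we may assume $\|v_i\|_{L^\infty}\le1$. Index the differentiations by $I=\{1,\dots,p+k\}$, with $\partial_{t_1},\dots,\partial_{t_p}$ first, and write $\partial_V$ for the product of those in $V\subseteq I$. Let $w_i=v_i$ for $i\le p$. If the $i$-th differentiation is $\partial_{x_l}$, let $w_i$ be minus the $l$-th basis vector. With an independent $Z'\sim\mathcal N(0,I_D)$, put
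\[
\eta_i=w_i(U)^\top(Z+\ii Z'),\qquad\eta_V=\prod_{i\in V}\eta_i .
\]
Fix $z\in\R^D$ and let $\mathsf n_\xi(x)=\int(\xi(u)-z)\phi_D(x-\xi(u))\dd u$. Differentiating the identity $\phi_D(x-w)/\phi_D(x)=\E e^{w^\top(x+\ii Z')}$ in $w$ gives
\[
\frac{\partial_V\sfp_\xi}{\sfp_\xi}=\E[\eta_V\mid X=x],\qquad
\frac{\partial_V\mathsf n_\xi}{\sfp_\xi}=\E\Big[(\xi(U)-z)\eta_V+\sum_{i\in V,\,i\le p}v_i(U)\eta_{V\setminus\{i\}}\Bigm|X=x\Big].
\]
As $p\ge1$, subtracting the constant $z$ does not change $\Theta^{(p)}$. The formulas of Leibniz and Fa\`a di Bruno yield
\[
\Theta^{(p)}(\xi)[v_1,\dots,v_p]=\sum_{V_0\subseteq I}\sum_{\cP}(-1)^{|\cP|}\,|\cP|!\ \frac{\partial_{V_0}\mathsf n_\xi}{\sfp_\xi}\prod_{V\in\cP}\frac{\partial_V\sfp_\xi}{\sfp_\xi},
\]
where $\cP$ runs over the partitions of $I\setminus V_0$. This holds for all $x$ and $z$, so we may now substitute $z=\hat\xi(x)$.

Let $q=4(p+k+1)$, and note that $(\E|\eta_i|^q)^{1/q}\le2\sqrt q$. To each product, apply H\"older's inequality with the exponents $q/(|V_0|+1)$ and $q/|V|$, whose reciprocals add up to $1/4$. Remove the conditional expectations by Jensen's inequality, and then use H\"older's inequality again together with \eqref{eq:rho}. Each product has $L^4(\sfp_\xi)$-norm at most $(C\sqrt q)^{p+k+1}\sqrt{\log(D/\sigma)}$. The absolute values of the coefficients add up to at most $2^{p+k}(p+k)^{2(p+k)}$. Hence the $L^4(\sfp_\xi)$-norm of $\Theta^{(p)}$ is $\cO(\mathsf C_k)$.

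It remains to change the measure. By the Cauchy--Schwarz inequality,
\[
\int\frac{\sfp_{\xi^*}^2}{\sfp_\xi}\le\iint\frac{\phi_D(x-\xi^*(u))^2}{\phi_D(x-\xi(u))}\dd x\dd u=\int e^{\|\xi(u)-\xi^*(u)\|^2}\dd u\lesssim1 .
\]
So $\|h\|_*\lesssim\|h\|_{L^4(\sfp_\xi)}$ for every $h$, and \eqref{eq:multi} follows.

\step{Step 3: proving (a)}
Let $v=\xi^\circ-\xi^*$, so that $\|v\|_{L^\infty}\lesssim\tau$. We have
\begin{equation}\label{eq:path}
\Theta(\xi^\circ)-\Theta(\xi^*)=\int_0^1\Theta^{(1)}(\xi^*+tv)[v]\dd t,
\end{equation}
and \eqref{eq:multi} bounds the norm of this by $\cO(\mathsf C_k\tau)$. Put $\theta=\sqrt D\eps/\sigma$. If $\theta>1$, then $\gamma=1$ and we are done. It remains to prove the bound $\cO(\mathsf C_k\tau(\tau+\theta^{r+1}))$ for $\theta\le1$.

For $s\in[0,1]$ and $u\in\cU_j$, let $\xi_s(u)=\sigma^{-1}g^{\mathrm T}(u_j+s(u-u_j))$, using the Taylor polynomial of the cube $\cU_j$. For $i\ge1$ we have $\|\partial_s^i\xi_s\|_{L^\infty}\lesssim\sqrt D\eps^i/\sigma\le\theta^i$. Also $\|\xi_1-\xi^*\|_{L^\infty}\lesssim\tau$, so \eqref{eq:multi} applies at every $\xi_s$. Put $h(s)=\Theta^{(1)}(\xi_s)[v]$. By \eqref{eq:multi} with $p=2$, the integrand in \eqref{eq:path} differs from $h(1)$ by $\cO(\mathsf C_k\tau^2)$.

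For fixed $x$, the value $\Theta(\xi)(x)$ is a smooth function of finitely many integrals $\int\psi(\xi(u))\dd u$ with smooth $\psi$. Thus $h(s)(x)$ is a finite sum of terms $b(s)\int\nabla\psi(\xi_s(u))^\top v(u)\dd u$ with smooth $b$. On $\cU_j$, the $i$-th derivative of $\nabla\psi(\xi_s(u))$ at $s=0$ is a polynomial of degree at most $i$ in $u$. For $i\le r$ it is orthogonal to $v$, by the definition of $g^\circ$. Hence $h^{(i)}(0)=0$ for all $i\le r$, and $\|h(1)\|_*\le\sup_s\|h^{(r+1)}(s)\|_*$ by Taylor's formula. Finally,
\[
h^{(r+1)}(s)=\sum_\cP\Theta^{(|\cP|+1)}(\xi_s)\big[v,(\partial_s^{|V|}\xi_s)_{V\in\cP}\big],
\]
with $\cP$ running over the partitions of $\{1,\dots,r+1\}$. By \eqref{eq:multi}, this has norm $\cO(\mathsf C_k\tau\theta^{r+1})$.

\step{Step 4: proving (b)}
Let $g_t=g^*+t(g^\circ-g^*)$ for $t\in[0,1]$, so that $\|g_t\|_{L^\infty}\le C$. If $\|\im y\|<\sigma^2/C$, then the complex numbers $w_t(u)=\exp\{(y^\top g_t(u)-\|g_t(u)\|^2/2)/\sigma^2\}$ have arguments in $[-1,1]$. Hence $\mu_t=w_t/\int w_t$ is well defined and $\int|\mu_t|\le1/\cos1$. The map $f_t=\int g_t\mu_t$ is therefore holomorphic and bounded. Moreover,
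\[
\partial_tf_t=\int\Big[(g^\circ-g^*)+\sigma^{-2}(g_t-f_t)\,(g^\circ-g^*)^\top(y-g_t)\Big]\mu_t\dd u .
\]
Integrating over $t$ and using \eqref{eq:g} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:logpart}}\label{app:logpart}

We use the following general result, proved in Appendix \ref{app:constr}. Subanalytic and constructible functions are defined in Appendix \ref{app:tame}.

\begin{Lem}\label{lem:constr}
Let $F:\R^n\to\R$ be a fixed function.

\textup{(a)} If $F$ is subanalytic and Lipschitz, then for every $\lambda$ there is a network of bounded depth, size $\poly(\lambda)$ and weights $e^{\poly(\lambda)}$ whose values on $Q_\lambda$ are within $e^{-\lambda}$ of those of $F$.

\textup{(b)} If $F$ is constructible and has a bounded holomorphic extension to a tube $\{\|\im z\|_\infty<c\}$, then $F$ is simple on $Q_\lambda$.
\end{Lem}

\step{Step 1: two rational integrals}
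For $i\in\{0,1\}$ let
\[
G_i(a)=\int_{[0,1]^d}\frac{p_a(v)^i}{1+p_a(v)^2}\dd v .
\]
These functions are constructible by Lemma \ref{lem:tame}(d). If $\|\im a\|_\infty<1/(2n)$, then $|\im p_a(v)|<1/2$, so they are holomorphic and bounded on this tube. By Lemma \ref{lem:constr}(b), they are simple on $Q_\lambda$.

\step{Step 2: from rational functions to the exponential}
For $|\im z|\le1/2$, Cauchy's formula on the strip $\{|\im\cdot|\le1\}$ gives
\[
\sech z=\frac1{2\pi\ii}\int_\R\Big(\frac{\sech(x-\ii)}{x-\ii-z}-\frac{\sech(x+\ii)}{x+\ii-z}\Big)\dd x
=\int_\R\frac{\alpha_0(x)+\alpha_1(x)(z-x)}{1+(z-x)^2}\dd x,
\]
where the real functions $\alpha_0,\alpha_1$ are defined by $\sech(x+\ii)=\pi(\alpha_0(x)+\ii\alpha_1(x))$. The integrand is holomorphic in $x$ for $|\im x|\le1/4$ and is bounded there by $Ce^{-|\re x|}$, uniformly in $z$. Let $M\ge3$ be an integer. By Lemma \ref{lem:trap}, the trapezoidal rule with step $1/(2M)$, truncated to $|x|\le2M$, has error $\cO(e^{-2M})$. For $\re z\le2$ we also have
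\[
\tfrac12e^M\sech(z-M)=\frac{e^z}{1+e^{2(z-M)}}=e^z+\cO(e^{-2M}).
\]
We thus obtain $\cO(M^2)$ real nodes $|x_j|\le3M$ and real coefficients $\alpha_{ij}=\cO(e^M)$ such that
\begin{equation}\label{eq:exp}
\Big|e^z-\sum_j\frac{\alpha_{0j}+\alpha_{1j}(z-x_j)}{1+(z-x_j)^2}\Big|\le Ce^{-M},\qquad\re z\le2,\quad|\im z|\le1/2 .
\end{equation}

Let $\cI(a)=\int_{[0,1]^d}e^{p_a(v)}\dd v$ and $K=\{a\in Q_\lambda:\max_{[0,1]^d}p_a\le1\}$. Let $\mathbf e$ be the coefficient vector of the constant polynomial $1$. Integrating \eqref{eq:exp} with $z=p_a(v)$ shows that $\sum_{i,j}\alpha_{ij}G_i(a-x_j\mathbf e)$ is within $Ce^{-M}$ of $\cI(a)$ on the polydisc of radius $1/(2n)$ about any point of $K$. By Cauchy's estimate, the error in $\|\cdot\|_{\nu,K}$ is at most $C\nu!(2n)^\nu e^{-M}$. This is below $e^{-\nu}$ for some $M=\cO(\nu^2)$. The approximating sum is simple at level $\nu$, so $\cI$ is simple on $K$ by Lemma \ref{lem:rules}(d).

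\step{Step 3: taking the logarithm}
The function $a\mapsto\max_{[0,1]^d}p_a$ is semialgebraic and Lipschitz. By Lemma \ref{lem:constr}(a), a network $\mu$ approximates it within $1$ on $Q_\lambda$, and $\mu$ is itself a simple function. The identity
\[
\cA(a)=\mu(a)+\ln\cI(a-\mu(a)\mathbf e)
\]
holds for every $a$, so the derivatives of $\mu$ need not approximate anything. For $a\in Q_\lambda$, the polynomial $p_a-\mu(a)$ is $Ce^\lambda$-Lipschitz on $[0,1]^d$ and its maximum lies in $[-1,1]$. Hence $ce^{-d\lambda}\le\cI(a-\mu(a)\mathbf e)\le e$. By Step 2 and Lemmas \ref{lem:rules} and \ref{lem:elem}, the function $\cA$ is simple on $Q_\lambda$. So is $\nabla\cA$, by Lemma \ref{lem:rules}(a). \qed

\subsection{Proof of Lemma \ref{lem:constr}}\label{app:constr}

For an open subanalytic $\Omega\subseteq\R^n$, let $\Omega_\lambda=\{x\in Q_\lambda:\dist(x,\R^n\setminus\Omega)\ge e^{-\lambda}\}$. If $h:\Omega\to(0,\infty)$ is continuous and subanalytic, then
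\begin{equation}\label{eq:loj}
e^{-C\lambda}\le h\le e^{C\lambda}\quad\text{on }\Omega_\lambda .
\end{equation}
Indeed, for large $t$ the maximum of $h+1/h$ over the compact set $\Omega_{\ln t}$ is a non-decreasing subanalytic function of $t$, and Lemma \ref{lem:tame}(b) applies.

\step{Step 1: approximation away from a singular set}
Call $F:\R^n\to\R$ \emph{good} if there is a dense open subanalytic $\Omega$ such that $F$ is smooth on $\Omega$ and simple on $\Omega_\lambda$. We show that every constructible function is good. The set $\Omega$ can always be replaced by a smaller dense open subanalytic set. So sums and products of good functions are good, and polynomials are good.

Let $F$ be good and subanalytic. Remove from $\Omega$ the boundary of $\{F>0\}$, which is nowhere dense by Lemma \ref{lem:tame}(c). Then $\iota_F=\1(F>0)$ is locally constant on $\Omega$. The function $F^\sharp=\iota_FF+1-\iota_F$ is positive, continuous and subanalytic there, so it satisfies \eqref{eq:loj}. At each point of $\Omega_\lambda$, therefore, either $F\le0$ or $F\ge e^{-C\lambda}$. Consequently $\iota_F=\1(F-e^{-C\lambda}/2>0)$ near $\Omega_\lambda$, and Lemma \ref{lem:basic}(c) shows that $\iota_F$ is good. Hence $F^\sharp$ is good. By \eqref{eq:loj} and Lemma \ref{lem:elem}, so are $\ln F^\sharp$ and all fixed powers of $F^\sharp$.

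With the conventions of Appendix \ref{app:tame}, we have
\[
F^{-1}=\iota_F/F^\sharp-\iota_{-F}/(-F)^\sharp,\qquad\sqrt[j]F=\iota_F\,(F^\sharp)^{1/j},
\]
so these functions are good. Next, let $h$ be analytic near $[-1,1]^q$, and let $F_1,\dots,F_q$ be good and subanalytic. Put $\iota=\prod_i(1-\1(F_i^2>1))$. The restricted version of $h$, composed with $(F_1,\dots,F_q)$, equals $\iota\cdot h(\iota F_1,\dots,\iota F_q)$. It is good by Lemma \ref{lem:basic}(b). By induction every term is good, and by Lemma \ref{lem:tame}(a) so is every subanalytic function. Finally, $\ln F=\ln F^\sharp$ for positive $F$, so all constructible functions are good.

For the rest of the proof, fix $F$ and its set $\Omega$, and let $E=\R^n\setminus\Omega$. We may assume that $E$ is not empty. By Lemma \ref{lem:tame}(c), there are a unit vector $v$ and an integer $M$ such that each line parallel to $v$ meets $E$ in at most $M$ points.

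\step{Step 2: proving (a)}
We take a median of shifted copies, a device used for another exceptional set in \cite{lu}. The median of the numbers $\dist(x+itv,E)$, $0\le i\le2M$, is a positive continuous subanalytic function of $(x,t)\in\R^n\times(0,\infty)$. Apply \eqref{eq:loj} to it with $t=e^{-\lambda}$. For every $x\in Q_\lambda$, at least $M+1$ of the points $x+ie^{-\lambda}v$ then lie in $\Omega_{C\lambda}$.

By Step 1, a network $\varphi$ of the required kind is within $e^{-\lambda}$ of $F$ on $\Omega_{C\lambda}$. Since $F$ is Lipschitz, at least $M+1$ of the $2M+1$ values $\varphi(x+ie^{-\lambda}v)$ are within $Ce^{-\lambda}$ of $F(x)$, and so is their median. The median is a fixed composition of maxima and minima, hence a fixed ReLU network. Replacing each $t\vee0$ in it by $e^{-\lambda}\gelu(e^\lambda t)$ changes its output by $\cO(e^{-\lambda})$ everywhere. Increasing $\lambda$ by a constant finishes the proof of (a).

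\step{Step 3: proving (b)}
A median gives no control of derivatives. Instead, we extrapolate from a segment that avoids $E$. Fix disjoint closed intervals $I_0,\dots,I_M\subset[0,c/8]$ of positive length, where $c$ is the width of the tube, and put
\[
\rho_i(x)=\min_{t\in I_i}\dist(x+tv,E).
\]
These functions are subanalytic and Lipschitz. For every $x$, one of the segments $x+I_iv$ misses $E$, so $\max_i\rho_i>0$. By \eqref{eq:loj}, $\max_i\rho_i\ge4\eta$ on $Q_\lambda$, where $\eta=e^{-C\lambda}$. Part (a) gives networks $\tilde\rho_i$ within $\eta$ of $\rho_i$ on $Q_\lambda$. Put $\delta_i=\tilde\rho_i/\eta-3$. Then $\max_i\delta_i\ge0$ on $Q_\lambda$, and $\rho_i\ge\eta$ on $K_i=Q_\lambda\cap\{\delta_i\ge-1\}$. By Lemma \ref{lem:glue}, it suffices to prove that $F$ is simple on each $K_i$.

Take $q\ge2$ equispaced nodes $t_1,\dots,t_q$ spanning $I_i$. The Lagrange weights $b_j=\prod_{l\ne j}t_l/(t_l-t_j)$ satisfy $|b_j|\le(Cq)^q$. For $\|\im z\|_\infty\le c/4$, Hermite's formula for the interpolation error gives
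\[
\Big|F(z)-\sum_{j=1}^qb_jF(z+t_jv)\Big|=\Big|\frac1{2\pi\ii}\oint_{|t|=c/2}F(z+tv)\prod_{j=1}^q\frac{t_j}{t_j-t}\,\frac{\mathrm dt}t\Big|\le C3^{-q}.
\]
By Cauchy's estimate, the error in $\|\cdot\|_{\nu,K_i}$ is below $e^{-\nu}$ for some $q=\cO(\nu^2)$. For $x\in K_i$, every point $x+t_jv$ lies in $\Omega_{C\lambda}$, with $C$ independent of $q$. By Step 1, the sum is therefore simple on $K_i$ at level $\nu$. Lemma \ref{lem:rules}(d) completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:softmax}}\label{app:softmax}

We subtract a rough maximum from the arguments. It is computed by the doubly logarithmic scheme of \cite{valiant}; see \cite{srv} for a ReLU version.

For $k\le J$ and $x\in Q_{2\lambda}\subset\R^k$, let
\[
\rho_i=\frac1k\sum_{j\le k}\gelu(k(x_j-x_i)),\qquad\mathsf m(x)=\frac{\sum_ie^{-\rho_i}x_i}{\sum_ie^{-\rho_i}},\qquad t_i=\max_jx_j-x_i .
\]
Each $\rho_i$ is within $1$ of $\sum_j((x_j-x_i)\vee0)$. Thus $\rho_i\ge t_i-1$ for all $i$, and $\rho_i\le1$ when $t_i=0$. The denominator lies in $[1/e,ek]$. Splitting the sum according to whether $t_i\le\lambda$, we find
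\[
0\le\max_jx_j-\mathsf m(x)\le\lambda+e^2k\lambda e^{-\lambda}\le9\lambda .
\]
By Appendix \ref{app:gelu}, $\mathsf m$ has cost $(1,k^2)$. So a network of bounded depth and size $k^2\poly(\lambda)$ is within $1$ of $\mathsf m$, and within $10\lambda$ of the maximum.

Now start from $x\in Q_\lambda\subset\R^J$. In round $t=0,1,\dots$, divide the current values into as few groups of at most $k_t=2^{2^t}$ elements as possible, and apply this network to each group. Before round $t$ there are $J_t=\lceil2J/k_t\rceil$ values. They stay in $[-e^{2\lambda},e^{2\lambda}]$, because $\mathsf m$ is a weighted mean. While $J_t\ge2$ we have $k_t<2J$, so the squared group sizes add up to at most $J_tk_t\le4J$. After $\cO(\log\log J)$ rounds we obtain a network $\mu$ of size $J\,\poly(\lambda)$ with $|\mu(x)-\max_jx_j|\le\poly(\lambda)$.

In the identity $\mathsf w_j(x)=e^{x_j-\mu(x)}/\sum_ie^{x_i-\mu(x)}$, the exponents are at most $\poly(\lambda)$ and the denominator lies between $e^{-\poly(\lambda)}$ and $e^{\poly(\lambda)}$. Lemmas \ref{lem:rules}, \ref{lem:basic} and \ref{lem:elem} give the claim. \qed

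\subsection{Proof of Theorem \ref{thm:lower}}

\step{Step 1: a family of generators}
Let $N=\lceil1/\eps\rceil$, $D'=D-d\ge D/2$ and $\Delta=\sqrt D\eps^\beta$. Fix a smooth non-zero $\psi:\R^d\to[0,1]$ with compact support in $(0,1)^d$. For sign vectors $\omega_\bj\in\{\pm1\}^{D'}$, $\bj\in\{0,\dots,N-1\}^d$, put
\[
h_\omega(u)=c_0\eps^\beta\sum_\bj\omega_\bj\,\psi(Nu-\bj),\qquad g_\omega(u)=(c_0u,h_\omega(u)).
\]
For $i\le r+1$, the $i$-th derivatives of each coordinate of $h_\omega$ are $\cO(c_0\eps^{\beta-i})$. Hence $g_\omega$ satisfies Assumption \ref{as} for a small constant $c_0\le1$, which we now fix. Moreover, $\|h_\omega\|\le\Delta$, and $h_\omega$ is $C\Delta/\eps$-Lipschitz on $\R^d$.

By the Varshamov--Gilbert bound, there are at least $\exp(D'N^d/8)$ arrays $\omega$, any two of which differ in at least a quarter of their entries. If $\omega_\bj$ and $\omega'_\bj$ differ in $t$ entries, then $\|\omega_\bj-\omega'_\bj\|=2\sqrt t\ge2t/\sqrt{D'}$. So any two of these arrays satisfy
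\begin{equation}\label{eq:sep}
\E\|h_\omega(U)-h_{\omega'}(U)\|\gtrsim\Delta .
\end{equation}

\step{Step 2: the networks are separated}
Let $\mathbb P_\omega$ be the law of $(U,Y)$ with $Y=g_\omega(U)+\sigma Z$, and let $\mathbb P_0$ be this law with $h_\omega$ replaced by zero. Denote by $Y'$ the first $d$ coordinates of $Y$. Let $b_\omega$ consist of the last $D'$ coordinates of the network provided for $g_\omega$. The conditional mean is the best predictor in mean square, so
\[
\E_\omega\big\|\E_\omega[h_\omega(U)\mid Y]-h_\omega(U)\big\|^2\le\E_\omega\|h_\omega(Y'/c_0)-h_\omega(U)\|^2\lesssim\Delta^2\sigma^2/\eps^2\le c^2\Delta^2 .
\]
By \eqref{eq:f} and the assumed accuracy, $\E_\omega\|b_\omega(Y)-h_\omega(U)\|^2\le Cc\Delta^2$, with $C$ independent of $c\le1$. Also $\E_\omega(\mathrm d\mathbb P_0/\mathrm d\mathbb P_\omega)^2\le e^{\Delta^2/\sigma^2}\le e$. The Cauchy--Schwarz inequality gives $\E_0\|b_\omega(Y)-h_\omega(U)\|\le C\sqrt c\,\Delta$. For small $c$, \eqref{eq:sep} then implies $\E_0\|b_\omega(Y)-b_{\omega'}(Y)\|\gtrsim\Delta$.

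\step{Step 3: counting}
Consider two networks in $\NN(L,W,S,B)$ whose weights differ by at most $\eta$. Since $\gelu$ is Lipschitz and $|\gelu(t)|\le|t|$, induction over the layers shows that their outputs differ by at most $(CB\|W\|_\infty)^L\eta(1+\|y\|_\infty)$ in each coordinate. The $\E_0$-mean of their Euclidean distance is thus at most $D(CB\|W\|_\infty)^L\eta$. Take $\eta$ to be a small multiple of $\Delta D^{-1}(CB\|W\|_\infty)^{-L}$. Then the networks of Step 2 remain distinct after their weights are rounded towards zero to multiples of $\eta$. There are at most $(CL\|W\|_\infty^2B/\eta)^S$ rounded networks. Taking logarithms and using $D\le\|W\|_\infty$, we get $D'N^d\lesssim SL\log(B\|W\|_\infty/\eps)$. \qed

\section{Approximation properties of GELU neural networks}\label{app:gelu}

This appendix does not use Appendix \ref{app:proofs}. Related GELU constructions, of growing depth, are collected in \cite[Appendix B]{yp}. We need bounded depth and therefore give proofs.

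The functions $\Phi$ and $\gelu$ are entire, and $|\phi(t+\ii s)|=\phi(t)e^{s^2/2}$. Hence, for real $t$ and complex $z$ with $|z-t|\le1$,
\begin{equation}\label{eq:tails}
|\Phi(z)-\1(t>0)|+|\gelu(z)-z\1(t>0)|\le Ce^{-t^2/4},\qquad|\gelu'(z)|\le C_0 .
\end{equation}
On the real line, $|\gelu(t)-(t\vee0)|\le1$. Cauchy's estimate and \eqref{eq:tails} give, for $b\ge1$,
\begin{equation}\label{eq:step}
\|\Phi(b\,\cdot)\|_{\nu,\R}\le C\nu!\,b^\nu,\qquad\|\Phi(b\,\cdot)-\1(\cdot>0)\|_{\nu,\{|t|\ge1\}}\le C\nu!\,b^\nu e^{-b^2/4}.
\end{equation}

The identity $t=\gelu(t)-\gelu(-t)$ provides exact identity layers. Inserting one between consecutive networks, we can compose any number of networks so that the depths add up, the size is at most four times the total size, and the weight bound is unchanged. Such layers also equalize the depths of parallel networks.

Let $\varphi$ have depth $L$, size $S$ and weights bounded by $B\ge1$, and put $\Gamma=(C_0SB)^L$. Let $x$ be real and let $z$ be complex with $\|z-x\|_\infty\le1/\Gamma$. By \eqref{eq:tails} and induction, the values of the $j$-th layer at $z$ and $x$ differ by at most $(C_0SB)^j/\Gamma\le1$. Cauchy's estimate and $|\gelu(t)|\le|t|$ yield, for all real $x$,
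\begin{equation}\label{eq:apriori}
\|\partial^\bk\varphi(x)\|_\infty\le\bk!\,\Gamma^{|\bk|}\quad(|\bk|\ge1),\qquad\|\varphi(x)\|_\infty\le\Gamma(1+\|x\|_\infty).
\end{equation}
Finally, let $F$ take values in $\R^q$. A derivative of $G\circ F$ of order at most $\nu$ is a sum of at most $(\nu q)^\nu$ terms. Each is a derivative of $G$, evaluated at $F$, times at most $\nu$ derivatives of $F$. Thus
\begin{equation}\label{eq:chain}
\|G\circ F\|_{\nu,K}\le(\nu q)^\nu\,\|G\|_{\nu,F(K)}\,(1+\|F\|_{\nu,K})^\nu .
\end{equation}

\begin{Lem}[construction rules]\label{lem:rules}
\textup{(a)} If $F$ has cost $(\ell,J)$ on $K$, then $\|F\|_{\nu,K}\le e^{\poly(\nu)}$ for $\nu\ge\lambda$, and each first partial derivative of $F$ has the same cost.

\textup{(b)} A tuple of $J$ simple maps has cost $(1,J)$, and a pair of maps of cost $(\ell,J)$ has cost $(\ell,J)$. The arguments may be shared or separate.

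\textup{(c)} If $F$ has cost $(\ell,J)$ on $K$ and $G$ has cost $(\ell,J)$ on a set containing $F(K)$, then $G\circ F$ has cost $(\ell,J)$ on $K$.

\textup{(d)} Suppose that for every $\nu\ge\lambda$ there is $F_\nu$, simple on $K$ at level $\nu$, with $\|F-F_\nu\|_{\nu,K}\le e^{-\nu}$. Then $F$ is simple on $K$.
\end{Lem}

\begin{proof}
(a) The networks of Definition \ref{def:cost} have $\Gamma\le e^{\poly(\nu)}$, so \eqref{eq:apriori} gives the bound. Let $\varphi$ be the network for $F$ with parameter $\nu+1$. By \eqref{eq:apriori}, its difference quotient with step $h$ is within $he^{\poly(\nu)}$ of its partial derivative in $\|\cdot\|_{\nu,K}$. Take $h=e^{-\poly(\nu)}$.

(b) Equalize the depths and run the networks in parallel.

(c) The intermediate dimension is at most $e^{\poly(\lambda)}$. By (a) and \eqref{eq:chain}, a network $\psi$ for $G$ with a suitable parameter $\poly(\nu)$ satisfies $\|(\psi-G)\circ F\|_{\nu,K}\le e^{-\nu}/2$. Fix it. By \eqref{eq:apriori}, its derivatives of orders $1,\dots,\nu+1$ are bounded by $e^{\poly(\nu)}$ on the whole space. Comparing the chain rule expansions term by term gives $\|\psi\circ\varphi-\psi\circ F\|_{\nu,K}\le e^{\poly(\nu)}\|\varphi-F\|_{\nu,K}$ whenever the last norm is at most $1$. It remains to take a network $\varphi$ for $F$ with a large enough parameter $\poly(\nu)$.

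(d) Use a network for $F_{\nu+1}$ with parameter $\nu+1$.
\end{proof}

A network of depth $\cO(\ell)$, size $J\,\poly(\lambda)$ and weights $e^{\poly(\lambda)}$ trivially has cost $(\ell,J)$. In particular, a linear combination of $\poly(\lambda)$ simple functions with coefficients bounded by $e^{\poly(\lambda)}$ is simple. Rules (c) and (d) can increase the exponents, so in every construction they are nested only a bounded number of times.

\begin{Lem}[basic functions]\label{lem:basic}
The following functions are simple.

\textup{(a)} Polynomials in a fixed number of variables, of degree $\poly(\lambda)$ and with coefficients bounded by $e^{\poly(\lambda)}$, on $Q_\lambda$.

\textup{(b)} A fixed function analytic near $[-1,1]^q$, on this cube; and $1/t$ on $[1/2,\lambda]$.

\textup{(c)} $\phi$ and $\Phi$ on $[-e^\lambda,e^\lambda]$; and $\1(t>0)$ on $\{e^{-\lambda}\le|t|\le e^\lambda\}$.
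\end{Lem}

\begin{proof}
(a) We use finite differences, as in \cite{deryck}. Since $\gelu''=\phi-\phi''$, we have $|\gelu^{(j)}(0)|\ge2\phi(0)$ for even $j\ge2$. Also
\[
h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\gelu(iht)=t^j\int_{[0,1]^j}\gelu^{(j)}\big(ht(s_1+\dots+s_j)\big)\dd s .
\]
Let $j\le\poly(\lambda)$, and let $t$ be complex with $|t|\le e^\lambda+1$ and $hj|t|\le1$. Then the right-hand side is within $he^{\poly(\lambda)}$ of $\gelu^{(j)}(0)t^j$. Cauchy's estimate with $h=e^{-\poly(\nu)}$ shows that even powers are simple. Products follow from $4st=(s+t)^2-(s-t)^2$. Every monomial is a product of a bounded number of variables and even powers.

(b) The function is holomorphic near a product of Bernstein ellipses. Its Chebyshev series, truncated at degree $M$ in each variable, has monomial coefficients $e^{\cO(M)}$ and error $Ce^{-cM}$ on a fixed complex neighbourhood of the cube. Take $M\asymp\nu^2$, and apply Cauchy's estimate, part (a) and Lemma \ref{lem:rules}(d). For $1/t$, argue in the same way with $\lambda^{-1}\sum_{j<M}(1-t/\lambda)^j$ and $M\asymp\nu^3$. Its error is at most $4e^{-M/(4\lambda)}$ within complex distance $1/4$ of $[1/2,\lambda]$.

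(c) The derivatives $\gelu'$ and $\gelu''$ are simple by Lemma \ref{lem:rules}(a). We have $2\phi=\gelu''+t\,\gelu'-\gelu$ and $\Phi=\gelu'-t\phi$. By \eqref{eq:step}, the function $\Phi(C\nu e^\lambda t)$ is within $e^{-\nu}$ of the indicator in $\|\cdot\|_{\nu,\{|t|\ge e^{-\lambda}\}}$. Apply Lemma \ref{lem:rules}(d).
\end{proof}

\begin{Lem}[gluing]\label{lem:glue}
Let $\delta_1,\dots,\delta_M$, with $M\le\poly(\lambda)$, be simple on $K$, and let $\max_i\delta_i\ge0$ on $K$. If $F$ is smooth near $K$ and simple on each $K_i=K\cap\{\delta_i\ge-1\}$, then $F$ is simple on $K$.
\end{Lem}

\begin{proof}
Fix integers $\mu\ge\nu\ge\lambda$, and let $\varphi_i$ be a network for $F$ on $K_i$ with parameter $\mu$. The sets $K_i$ cover $K$. So Lemma \ref{lem:rules}(a) and \eqref{eq:apriori} give $\|\varphi_i-F\|_{\nu,K}\le\exp(\mu^{C_2})$ for some $C_2\ge1$. Put $b=3\mu^{C_2}$ and
\[
w_i=\Phi(b\delta_i)\Big/\sum_{j\le M}\Phi(b\delta_j).
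\]
On $K$ the denominator lies in $[1/2,M]$. By \eqref{eq:step} and \eqref{eq:chain}, there is $C_3$, independent of $\mu$, such that
\[
\|w_i\|_{\nu,K}\le b^{\nu^{C_3}},\qquad\|w_i\|_{\nu,K\setminus K_i}\le b^{\nu^{C_3}}e^{-b^2/4}.
\]
We have $\sum_iw_i=1$ and $b^2/4\ge\mu^{C_2}+\mu$. Treating $K_i$ and $K\setminus K_i$ separately, we obtain
\[
\Big\|\sum_iw_i\varphi_i-F\Big\|_{\nu,K}\le\sum_i\|w_i(\varphi_i-F)\|_{\nu,K}\le M2^\nu b^{\nu^{C_3}}e^{-\mu}.
\]
This is at most $e^{-\nu}$ when $\mu$ is a large enough fixed power of $\nu$. By Lemma \ref{lem:basic}, $\sum_iw_i\varphi_i$ is then simple at level $\nu$. Lemma \ref{lem:rules}(d) applies.
\end{proof}

\begin{Lem}[elementary functions]\label{lem:elem}
For fixed $\alpha\in\R$, the functions $t^\alpha$ and $\ln t$ are simple on $[e^{-\lambda},e^\lambda]$. The function $e^t$ is simple on $[-e^\lambda,\lambda]$.
\end{Lem}

\begin{proof}
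For integers $|i|\le2\lambda$, let $s_i=2^{-i}t-3/2$ and $\delta_i=1-2s_i^2$. Then $\delta_i\ge0$ on $[2^i,2^{i+1}]$, and $\delta_i\ge-1$ exactly when $|s_i|\le1$. On the latter set, $t^\alpha=2^{i\alpha}(3/2+s_i)^\alpha$ and $\ln t=i\ln2+\ln(3/2+s_i)$ are simple by Lemma \ref{lem:basic}(b). Lemma \ref{lem:glue} proves the first claim. The second follows from $e^t=\sqrt{2\pi}\,e^{\lambda+1}\phi\big(\sqrt{2(\lambda+1-t)}\big)$.
\end{proof}

\section{Auxiliary results}\label{app:tame}

A \emph{restricted analytic function} agrees on $[-1,1]^q$ with a function analytic near this cube, and is zero outside the cube. By \emph{subanalytic} we mean globally subanalytic, that is, definable in the real ordered field with all restricted analytic functions. This class contains the semialgebraic sets and functions. It is closed under first-order definitions, and so under taking boundaries, distances, extrema and medians. A \emph{constructible} function is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions.

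A \emph{term} is a function built from coordinates and real constants by finitely many sums, products, and compositions with restricted analytic functions, with $t^{-1}$, and with roots $\sqrt[j]t$. The conventions are $0^{-1}=0$ and $\sqrt[j]t=0$ for $t\le0$.

\begin{Lem}[subanalytic geometry]\label{lem:tame}
\textup{(a)} \textup{(\cite{dd} and \cite[Corollary 2.15]{dmm})} A function $\R^n\to\R$ is subanalytic if and only if it is a term.

\textup{(b)} \textup{(\cite{vdd86})} Every subanalytic $h:(t_0,\infty)\to\R$ satisfies $|h(t)|\le t^C$ for some $C$ and all large $t$.

\textup{(c)} \textup{(\cite[Chapters 3, 4 and 7]{vdd98})} The boundary of a subanalytic set is nowhere dense. If $E\subset\R^n$ is subanalytic and nowhere dense, then there are a unit vector $v$ and $M\in\N$ such that every line parallel to $v$ meets $E$ in at most $M$ points.

\textup{(d)} \textup{(\cite{clr} and \cite[Theorem 1.3]{cm})} If $h$ is subanalytic on $\R^n\times\R^d$ and $h(a,\cdot)$ is integrable for every $a$, then $a\mapsto\int h(a,v)\dd v$ is constructible.
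\end{Lem}

The sources state (a) piecewise: a subanalytic set is a Boolean combination of sets $\{F>0\}$ with $F$ a term, and a subanalytic function agrees at each point with one of finitely many terms. Our form follows because $\1(F>0)=\sqrt F\cdot(\sqrt F)^{-1}$ is a term. The second sentence of (c) combines the good directions lemma with uniform finiteness.

\begin{Lem}[{\cite[Theorem 5.1]{tw}}]\label{lem:trap}
Let $w$ be holomorphic in $\{|\im x|<a\}$ and tend to zero uniformly there as $|x|\to\infty$. Suppose that $\int_\R|w(x+\ii b)|\dd x\le M$ for all $|b|<a$. Then, for every $h>0$,
\[
\Big|h\sum_{j\in\mathbb Z}w(jh)-\int_\R w(x)\dd x\Big|\le\frac{2M}{e^{2\pi a/h}-1}.
\]
\end{Lem}

\end{document}
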